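\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\opt}{opt}

\begin{document}
\title{A $(1/2+\eps)\lambda$-Approximation for Path-based Coflow Scheduling with Long Paths, and a Matching Unique Games Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In Path-based Coflow Scheduling, groups of flows are sent along fixed paths of at most $\lambda$ nodes, each node handles one unit of data per time step, and the total weighted completion time of the groups is minimized. Eckl, Peter, Schiffer and Albers gave a $(2\lambda+1)$-approximation, and a $2\lambda$-approximation for zero release times.

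We lower the leading coefficient from $2$ to $1/2$. For every $\eps>0$ and all $\lambda\ge\lambda_0(\eps)$, a randomized algorithm with expected polynomial running time achieves the ratio $(1/2+\eps)\lambda$ with arbitrary release times. Assuming the Unique Games Conjecture, the ratio $(1/2-\eps)\lambda$ is NP-hard under randomized reductions for every sufficiently large fixed $\lambda$, even with zero release times. The threshold $\lambda_0$ is very large, and we do not improve the known ratios for small $\lambda$.
\end{abstract}

\section{Introduction}

Distributed computations alternate between local work and data exchange, and a stage can begin only when every transfer feeding it has ended. Chowdhury and Stoica~\cite{CS} called such a group of transfers a \emph{coflow}. Most approximation algorithms for coflows treat the network as one switch, so that a transfer occupies just two ports. In a larger network it also occupies the routers between its endpoints.

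Eckl, Peter, Schiffer and Albers~\cite{EPSA} modeled this situation as \emph{Path-based Coflow Scheduling} (PCS). For paths of at most $\lambda$ nodes their guarantee grows as $2\lambda$, while their lower bound for fixed $\lambda$ is $2$. They asked for this gap to be closed. We determine the leading term of the best ratio as $\lambda$ grows, under standard complexity assumptions.

We define the problem, discuss earlier work, and then state our results.

\subsection{Definition of the Problem}

An instance $I$ consists of a network and coflows $k\in[n]$. Coflow $k$ has a weight $w_k$, an integer release time $r_k\ge0$ and a nonempty set of flows. A flow $f$ consists of $c_f\ge1$ unit \emph{packets} and uses a fixed path with node set $P_f$, where $|P_f|\le\lambda$. Let $\cF$ be the set of all flows. We write $f\sim f'$ if $P_f\cap P_{f'}\neq\emptyset$; in particular, $f\sim f$.

A schedule assigns every packet of coflow $k$ to an integer time slot $t>r_k$, so that the packets in each slot have pairwise disjoint paths. The completion time $C_k$ is the last slot used by coflow $k$. The cost of the schedule is $\sum_k w_kC_k$, and $\opt(I)$ is the minimum cost.

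We assume that the weights are positive integers, since rational weights can be scaled and coflows of weight zero can go last. All numbers are given in binary. A schedule is output by listing intervals of slots for each flow.

\subsection{Related Work}

For bipartite coflow scheduling, where $\lambda=2$, the ratios $4$ without and $5$ with release times~\cite{AKPY,SG} were lowered to $3.415$ and $4.36$ by Rohwedder and Schnaars~\cite{RS25}, and then to $2.77$ and $3.17$ by Cherniavskii et al.~\cite{Ch}. For non-bipartite graphs, the ratio $4$ was lowered to $3.93$~\cite{RS26}. The case $\lambda=1$ is Concurrent Open Shop (COS), which is NP-hard to approximate within $2-\eps$~\cite{SS}. For general $\lambda$, we know of no earlier improvement on the leading coefficient $2$ of~\cite{EPSA}.

If flows may share capacity fractionally, ratios independent of $\lambda$ are possible~\cite{JKR,CKPYY,LLM}. These relaxations are too weak for our purpose. The lines of a projective plane of order $\lambda-1$ put load $\lambda$ on each node, but need $\lambda^2-\lambda+1$ slots.

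Filling a single slot is the $\lambda$-Set Packing problem. Hajiaghayi and Mittal~\cite{HM} and Hu, Ma, Wu, Zhang and Chen~\cite{Hu} recently gave $(1/4+o(1))\lambda$-approximations for it. They also proved matching hardness, following~\cite{LM,LST}. These two papers are the closest to ours in technique. Their guarantees concern the weight of one packing, whereas a coflow waits for its last packet. The usual set cover analysis of repeated packing would lose a logarithmic factor.

\subsection{Contribution}

Our main result improves Theorem~1 of~\cite{EPSA} by a factor tending to four.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is a constant $\lambda_0$ such that PCS with $\lambda\ge\lambda_0$ and arbitrary release times has a randomized $(1/2+\eps)\lambda$-approximation. The bound on the cost always holds. The expected running time is polynomial, with $\lambda$ part of the input.
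\end{theorem}

\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture. For every $\eps>0$ and every sufficiently large fixed $\lambda$, approximating PCS within $(1/2-\eps)\lambda$ is NP-hard under randomized reductions, even with zero release times.
\end{theorem}

A proof of the Unique Games Conjecture (UGC) is given in the recent preprint~\cite{UG}; we keep the assumption explicit. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\caption{Ratios for PCS with unit node capacities}\label{tab}
\begin{tabular}{lll}
\toprule
 & Eckl et al.~\cite{EPSA} & this paper, for large $\lambda$\\
\midrule
arbitrary release times & $2\lambda+1$ & $(1/2+\eps)\lambda$, randomized\\
zero release times & $2\lambda$ & $(1/2+\eps)\lambda$, randomized\\
hardness for fixed $\lambda$ & $2-\eps$, via~\cite{SS} & $(1/2-\eps)\lambda$, if UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$\\
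\bottomrule
\end{tabular}
\end{table}

As in~\cite{HM,Hu}, the algorithm selects several independent vertices of one neighborhood at a time. The use of the arithmetic--geometric mean inequality to obtain the constant $1/4$, and a round-or-cut scheme, appear in~\cite{HM}. Inverse degrees with an offset appear in~\cite{Hu}. Our new ingredient is an explicit \emph{local} random process that achieves this constant for \emph{every} vertex (Lemma~\ref{lem:sample}). Its analysis follows the semi-random method~\cite{MR}, and random independent sets with local dependencies are also turned into colorings in~\cite{three}. The deadlines come from the stretching technique of~\cite{QS,IMPP,CKPYY}.

The hardness proof uses the sampling and encoding scheme of~\cite{LM,LST,HM}, and it covers all edges by symmetry, in the spirit of Feige and Kilian~\cite{FK}. A packing may discard the few constraints that a good assignment violates, but a schedule must serve them. The new step is a layered construction in which serving them takes negligible time.

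\section{Methodology}

We prove Theorem~\ref{thm:main} in two steps. In Section~\ref{sec:lp}, an LP relaxation yields deadlines and divides the packets into blocks with bounded conflict degree. This step loses a factor of about $2$. In Section~\ref{sec:edge}, we schedule a block of conflict degree $\Delta$ in about $\Delta/4$ slots, or else find a violated LP constraint. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}. Auxiliary notation is local to each proof or subsection.

Both steps use the algorithmic local lemma. The following form results from giving each event the parameter $2p$, where $p$ is its probability.

\begin{lemma}[Moser and Tardos~\cite{MT}]\label{lem:lll}
Consider finitely many bad events determined by independent random variables. Suppose that, for each bad event, the probabilities of this event and of the other bad events sharing a variable with it sum to at most $1/4$. Then repeatedly resampling the variables of an occurring bad event reaches an outcome with no bad event. The expected number of resamplings is at most the number of events.
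\end{lemma}

\subsection{Finding Deadlines and Blocks}\label{sec:lp}

Fix a rational $\eps\in(0,1/12]$, and let $L=L(\eps)$ be the constant of Lemma~\ref{lem:color} below. Throughout the proof of Theorem~\ref{thm:main}, $\lambda$ is sufficiently large in terms of $\eps$ alone. Put
\[
\tau_{-1}=0,\qquad \tau_i=(1+\eps)^i,\qquad \ell_i=\tau_i-\tau_{i-1}\ge\eps\tau_i/2\qquad(i\ge0).
\]
We use the intervals $(\tau_{i-1},\tau_i]$ up to the first one with $\tau_i\ge\max_k r_k+\sum_f c_f$. Some optimal schedule ends by then. Let $\mathcal W$ be the family of sets of flows that do not contain $L$ flows with pairwise disjoint paths.

For a cost bound $B$, consider the following system in nonnegative variables:
\begin{align}
\textstyle\sum_i x_{f,i}=1,\quad \sum_i y_{k,i}&=1 &&\forall f,k,\label{lp1}\\
\textstyle\sum_{j\le i}y_{k,j}&\le\textstyle\sum_{j\le i}x_{f,j} &&\forall i,k\text{ and flows $f$ of $k$},\label{lp2}\\
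x_{f,i}&=0 &&\text{if $f$ belongs to $k$ and }\tau_i\le r_k,\label{lp3}\\
\textstyle\sum_{f'\sim f}c_{f'}x_{f',i}&\le\lambda\ell_i &&\forall f,i,\label{lp4}\\
\textstyle\sum_k w_k\sum_i\tau_i y_{k,i}&\le B,\label{lp5}\\
\textstyle\sum_{f\in W}c_fx_{f,i}&\le L\ell_i &&\forall i,\ \forall W\in\mathcal W.\label{lp6}
\end{align}
It is feasible if $B\ge(1+\eps)\opt(I)$. To see this, take an optimal schedule and regard slot $t$ as the interval $(t-1,t]$. Let $x_{f,i}$ be the fraction of $f$ sent in interval $i$, and let $y_{k,i}$ indicate that $C_k$ lies in that interval. At any time, at most $\lambda$ active flows meet $P_f$, and fewer than $L$ belong to $W$.

We will not need to separate \eqref{lp6} in general. Call a nonnegative rational point satisfying \eqref{lp1}--\eqref{lp5} a \emph{candidate}, and fix one.

\begin{lemma}\label{lem:deadline}
In polynomial time we can find $\alpha\in(0,1]$ and indices $b_k$ such that $\sum_{i\le b_k}x_{f,i}\ge\alpha$ for every flow $f$ of $k$, and $\sum_k w_k\tau_{b_k}/\alpha\le2B$.
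\end{lemma}

\begin{proof}
Let $b_k(\alpha)$ be the least $b$ with $\sum_{i\le b}y_{k,i}\ge\alpha$. The first property follows from \eqref{lp2}. If $\alpha$ has density $2\alpha$ on $(0,1]$, then
\[
\E\Big[\sum_k w_k\tau_{b_k(\alpha)}/\alpha\Big]=2\sum_k w_k\int_0^1\tau_{b_k(\alpha)}\,d\alpha=2\sum_k w_k\sum_i\tau_iy_{k,i}\le2B.
\]
Rounding $\alpha$ up to the nearest of the partial sums $\sum_{i\le b}y_{k,i}$ changes no index. It therefore suffices to try these sums.
\end{proof}

Let $\sigma$ be the least integer with $(1+\eps)^{-\sigma}\le\eps^2/2$, and put
\[
\rho=2(1+\eps)^\sigma/\eps,\qquad \Lambda_i=\lambda\ell_i/\alpha\ge\eps\lambda/2.
\]
Then $\tau_{i+\sigma}\le\rho\ell_i$ and $\sum_{j<i-\sigma}\ell_j\le\eps\ell_i$. A flow of coflow $k$ is \emph{eligible} for block $i$ if $b_k-\sigma\le i\le b_k$ and $\tau_i>r_k$. By Lemma~\ref{lem:deadline}, every set $W$ of flows eligible for $i$ satisfies
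\begin{equation}\label{eq:elig}
\alpha\sum_{f\in W}c_f\le\sum_{j\le i+\sigma}\sum_{f\in W}c_fx_{f,j}.
\end{equation}

\begin{lemma}\label{lem:blocks}
In expected polynomial time we can assign each packet to a block for which its flow is eligible, so that the numbers $m_{f,i}$ of packets of $f$ in block $i$ satisfy
\[
\sum_{f'\sim f}m_{f',i}\le(1+2\eps)\Lambda_i\qquad\text{whenever $f$ is eligible for $i$.}
\]
\end{lemma}

\begin{proof}
For a flow $f$ of coflow $k$, normalize $(x_{f,i})_{i\le b_k}$ to sum to one. This multiplies it by at most $1/\alpha$. Then move all mass on indices below $b_k-\sigma$ to $b_k$. By \eqref{lp3}, the resulting vector $\bar x_f$ is supported on eligible blocks. By \eqref{lp4},
\[
\sum_{f'\sim f}c_{f'}\bar x_{f',i}\le\frac\lambda\alpha\Big(\ell_i+\sum_{j<i-\sigma}\ell_j\Big)\le(1+\eps)\Lambda_i.
\]
Put $\lfloor c_f\bar x_{f,i}\rfloor$ packets of $f$ into block $i$. At most $\sigma$ packets of $f$ remain. Each chooses a block independently, with probabilities proportional to the fractional parts of the numbers $c_f\bar x_{f,i}$. Thus $\E[m_{f,i}]=c_f\bar x_{f,i}$.

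For each eligible pair $(f,i)$, let the bad event be that the claimed inequality fails. By \eqref{lp4} and \eqref{eq:elig}, the flows that meet a given flow and are eligible for $i$ have at most $\rho\Lambda_i$ packets in total. Hoeffding's inequality therefore bounds the probability of the bad event by $\exp(-2\eps^2\Lambda_i/\rho)$.

If the events $(f,i)$ and $(f'',j)$ share a packet of $f'$, then $f\sim f'\sim f''$ and $f'$ is eligible for both blocks. Hence $|i-j|\le\sigma$ and $\Lambda_i/\rho\le\Lambda_j\le\rho\Lambda_i$. The sum in Lemma~\ref{lem:lll} is thus at most
\[
(2\sigma+1)\rho^3\Lambda_i^2\exp(-2\eps^2\Lambda_i/\rho^2).
\]
This is at most $1/4$, because $\Lambda_i\ge\eps\lambda/2$ is large.
\end{proof}

\subsection{The Edge Scheduling Algorithm}\label{sec:edge}

Following~\cite{EPSA}, we view packets as hyperedges, so that scheduling a block means coloring a line graph. Greedy coloring uses up to $\Delta+1$ colors. We show that about $\Delta/4$ suffice unless a large set of the following kind turns up.

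\begin{definition}
An \emph{$L$-obstruction} in a graph is a set of vertices that contains no independent set of size $L$.
\end{definition}

\paragraph{Sampling one slot.}
We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$, and $\E[X;\mathcal E]$ for $\E[X\mathbf 1_{\mathcal E}]$.

\begin{lemma}\label{lem:sample}
Let $1/\gamma\ge100$ be an integer. There are positive constants $L,R,M,\delta,\Delta_0$ with the following property. Given a graph $G$ of maximum degree at most $\Delta$, where $\Delta\ge\Delta_0$, and an independent random seed at each vertex, a polynomial-time procedure computes a vertex set $A$ such that:
\begin{enumerate}
\item[(a)] $A$ is independent, unless the procedure reports an $L$-obstruction of size more than $\delta\Delta$;
\item[(b)] whether $v\in A$ depends only on the seeds within distance $R$ of $v$;
\item[(c)] $\E[|A\cap U|^2]\le M$ for every set $U$ of at most $\Delta$ vertices;
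\item[(d)] $\Pr[v\in A]\ge4(1-15\gamma)/\Delta$ for every vertex $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[
K=\gamma^{-2},\quad \eta=\gamma^8,\quad \beta=\eta K/\gamma=\gamma^5,\quad q=1-\beta,\quad J=\gamma^{-8},\quad L=2^J,\quad g=1+\eta(\tfrac14+2\gamma).
\]
Let $T$ be the least integer with $g^T\ge1/\gamma$, and let $\delta=\gamma^6q^T$ and $\Delta_0=L/\delta$.

\emph{The procedure.} Start with $A=\emptyset$ and $F_0=V(G)$. In step $t=0,\dots,T-1$, all vertices and neighborhoods refer to $G[F_t]$, and we put
\[
z=\frac1{\Delta q^t}\le\frac{\gamma^6}{L},\qquad a_v=\gamma+z|N(v)|.
\]
We maintain $a_v\le K$, so that $z|N[v]|\le a_v\le K$. The step consists of five operations.
\begin{enumerate}
\item For each vertex $x$, split off disjoint independent sets of size $L$ from $N(x)$, by a fixed rule, for as long as possible. If more than $\delta\Delta$ vertices are left, report them as an obstruction and continue to split off arbitrary sets of size $L$ for as long as possible. The sets split off are the \emph{groups} of $x$. The at most $\delta\Delta$ other vertices of $N(x)$ form its \emph{remainder}.
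\item Draw the following random sets, called \emph{batches}, independently. A batch is empty unless stated otherwise.
\begin{enumerate}
\item[(i)] For each vertex $u$, one batch equals $\{u\}$ with probability $\eta z\gamma/a_u^2$.
\item[(ii)] For each $x$ and each $u$ in its remainder, one batch equals $\{u\}$ with probability $\eta z^2/a_u^2$.
\item[(iii)] For each $x$, each group $S$ of $x$ and each $j\in[J]$, one batch is activated with probability $2^j\eta z^2/(J\gamma^2)$. If activated, it contains each $u\in S$ independently with probability $2^{-j}\gamma^2/a_u^2$.
\end{enumerate}
In (ii) and (iii), $x$ is the \emph{center} of the batch. Batches of type (i) have no center.
\item Add $u$ to $A$ if $u$ lies in a batch and no other batch meets $N[u]$.
\item Call $v$ \emph{hit} if some batch meets $N[v]$, and let $H_v$ be the probability of this event given $F_t$. Each vertex $v$ that is not hit joins a set $F'$ independently with probability $q/(1-H_v)$.
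\item Put $a'_v=\gamma+(z/q)|N(v)\cap F'|$ and $F_{t+1}=\{v\in F':a'_v\le K\}$.
\end{enumerate}
The last operation preserves the invariant. For each $x\in N(u)$, the batches with center $x$ contain $u$ an expected $\eta z^2/a_u^2$ times. Hence, given $F_t$,
\begin{equation}\label{eq:rate}
\sum_{\text{batches }X}\Pr[u\in X]=\frac{\eta z}{a_u},\qquad H_v\le\sum_{u\in N[v]}\frac{\eta z}{a_u}\le\beta.
\end{equation}
So operation 4 is well defined, and each vertex of $F_t$ joins $F'$ with probability exactly $q$. The groups are found by enumeration, and $H_v$ is computed using the independence of the batches.

\emph{Properties (a)--(c).} When $u$ enters $A$, all of $N[u]$ is hit and disappears. Two adjacent vertices can therefore enter $A$ only through the same batch, which proves (a). There are $T$ steps, each looking only a bounded distance away, which proves (b). Given the past, the sum of $|X\cap U|$ over the batches of one step is a sum of independent variables in $[0,L]$ with total mean at most $\mu=\eta q^{-T}/\gamma$. Its second moment is at most $\mu^2+L\mu$. Thus (c) holds with $M=T^2(\mu^2+L\mu)$.

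\emph{Joint hits.} Fix $F_t$. For adjacent $v,v'$, let $H_{vv'}$ be the probability that both are hit. If both are hit, one of four events occurs.

First, two different batches may meet $N[v]$ and $N[v']$, respectively. By \eqref{eq:rate}, this has probability at most $\beta^2=\gamma^2\eta$.

Second, a batch with center in $N[v]$ may be nonempty. There are at most $K/z$ such centers, each with at most $K/(zL)$ groups. The probability is at most
\[
\frac Kz\left(\delta\Delta\frac{\eta z^2}{\gamma^2}+\frac K{zL}\cdot\frac{2^{J+1}\eta z^2}{J\gamma^2}\right)\le3\gamma^2\eta.
\]

Third, one batch may contain distinct vertices $u\in N[v]$ and $u'\in N[v']$. For a group $S$, put $s=|S\cap N[v]|$ and $s'=|S\cap N[v']|$. The batches of $S$ contribute at most
\[
\frac{\eta z^2}{J\gamma^2}\sum_{j=1}^J\min\{2^j,2^{-j}ss'\}\le\frac{4\eta z^2}{J\gamma^2}\sqrt{ss'}\le\frac{2\eta z^2}{J\gamma^2}(s+s'),
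\]
where we split the sum into two geometric series at $2^j=\sqrt{ss'}$. Every vertex lies in at most $K/z$ groups, so each of $s$ and $s'$ sums to at most $(K/z)^2$ over all groups. The probability is thus at most $4\eta K^2/(J\gamma^2)=4\gamma^2\eta$.

Fourth, some $u\in N[v]\cap N[v']$ may lie in a batch with no center or with center outside $N[v]$. Adding the four bounds and using $8\gamma^2\le\gamma$, we obtain
\[
H_{vv'}\le\gamma\eta+\sum_{u\in N[v]\cap N[v']}\frac{\eta z\,(\gamma+z|N(u)\setminus N[v]|)}{a_u^2}.
\]
Now sum over $v'\in N(v)$. A vertex $u\in N[v]$ is counted $|N(v)\cap N[u]|=|N(u)\cap N[v]|$ times. The two numbers $\gamma+z|N(u)\setminus N[v]|$ and $z|N(u)\cap N[v]|$ have sum $a_u$, so their product is at most $a_u^2/4$. Therefore
\begin{equation}\label{eq:quarter}
z\sum_{v'\in N(v)}H_{vv'}\le\gamma\eta\,z|N(v)|+\frac\eta4\,z|N[v]|\le\eta(\tfrac14+\gamma)a_v.
\end{equation}

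\emph{Growth of the degrees.} Given $F_t$, adjacent vertices $v,v'$ both join $F'$ with probability
\[
q^2\,\frac{1-H_v-H_{v'}+H_{vv'}}{(1-H_v)(1-H_{v'})}\le q^2+H_{vv'}.
\]
By \eqref{eq:quarter} and $q^2\ge1-2\gamma$, each $v\in F_t$ satisfies
\begin{equation}\label{eq:growth}
\E[a'_v;\,v\in F'\mid F_t]\le qa_v+\frac\eta q(\tfrac14+\gamma)a_v\le qg\,a_v.
\end{equation}
Now drop the conditioning. For a fixed $v\in V(G)$, define
\[
p_t=q^{-t}\Pr[v\in F_t],\qquad e_t=q^{-t}\,\E[a_v;\,v\in F_t],
\]
with $a_v$ evaluated in step $t$. Then $p_0=1$, $p_t\le1$ and $e_0\le1+\gamma$. The event $v\in F'\setminus F_{t+1}$ has probability $q^{t+1}(p_t-p_{t+1})$ and implies $a'_v>K$. If $v\in F_{t+1}$, the next value of $a_v$ is at most $a'_v$. So \eqref{eq:growth} gives $e_{t+1}+K(p_t-p_{t+1})\le ge_t$, and by induction
\[
e_t+K(1-p_t)\le(1+\gamma)g^t.
\]
For $t<T$ we conclude that $e_t\le(1+\gamma)g^t$ and $p_t\ge1-2\gamma$.

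\emph{Property (d).} By \eqref{eq:rate} and the independence of the batches, a vertex $v\in F_t$ enters $A$ in step $t$ with conditional probability at least $(1-\beta)\eta z/a_v$. It enters at most once. The Cauchy--Schwarz inequality gives $q^{-t}\E[1/a_v;\,v\in F_t]\ge p_t^2/e_t$. Since $\sum_{t<T}g^{-t}\ge(1-\gamma)/(g-1)$,
\[
\Pr[v\in A]\ge\frac{(1-\beta)\eta}{\Delta}\sum_{t<T}\frac{p_t^2}{e_t}\ge\frac4\Delta\cdot\frac{(1-\gamma)^2(1-2\gamma)^2}{(1+\gamma)(1+8\gamma)}\ge\frac{4(1-15\gamma)}\Delta.\qedhere
\]
\end{proof}

The procedure keeps running after it reports an obstruction. Properties (b)--(d) therefore hold in every graph, without conditioning on the absence of a report.

\paragraph{From slots to colorings.}

\begin{lemma}\label{lem:color}
For every $\eps>0$ there are positive constants $L,\delta_1,\Delta_1$ with the following property. Given a graph $G$ of maximum degree at most $\Delta$, where $\Delta\ge\Delta_1$, we can find either a proper coloring with at most $(1/4+\eps)\Delta$ colors or an $L$-obstruction of size more than $\delta_1\Delta$. The expected time is polynomial in $|V(G)|+\Delta$.
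\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sample} with some $\gamma\le\eps/7$, and put $\delta_1=\gamma\delta$. We color in rounds. Suppose that the uncolored graph has maximum degree at most $d$, where $d>\gamma\Delta$. Draw
\[
k=\left\lceil\frac{\gamma d}{4(1-18\gamma)}\right\rceil
\]
sets $A_1,\dots,A_k$ independently in this graph, using the degree bound $d$. The bad event of a vertex $v$ is that more than $(1-\gamma)d$ of its neighbors lie in none of these sets.

Let $Y_j$ count the neighbors of $v$ first covered by $A_j$. Condition on $A_1,\dots,A_{j-1}$, and suppose that more than $(1-\gamma)d$ neighbors are still uncovered. Then $\E Y_j\ge4(1-16\gamma)$ and $\E Y_j^2\le M$. For $\theta=8\gamma/M$ it follows that
\[
\E e^{-\theta Y_j}\le1-\theta\,\E Y_j+\theta^2M/2\le e^{-4\theta(1-17\gamma)}.
\]
On the bad event the supposition holds for every $j$, and $\sum_jY_j<\gamma d$. Iterating the last estimate bounds the probability of this event by
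\[
e^{\theta\gamma d-4k\theta(1-17\gamma)}\le e^{-\theta\gamma^2d}.
\]
By (b), each bad event shares seeds with at most $(d+1)^{2R+2}$ bad events. If $\Delta_1$ is large, Lemma~\ref{lem:lll} finds seeds that avoid all bad events. If the procedure reports an obstruction for these seeds, we return it; its size exceeds $\delta d>\delta_1\Delta$. Otherwise we color $A_1\cup\dots\cup A_k$ with $k$ new colors and replace $d$ by $(1-\gamma)d$.

Starting from $d=\Delta$, we reach $d\le\gamma\Delta$ after $O_\gamma(1)$ rounds and finish greedily. The values $\gamma d$ of all rounds sum to at most $\Delta$. For large $\Delta_1$, the number of colors is at most
\[
\frac{\Delta}{4(1-18\gamma)}+\gamma\Delta+O_\gamma(1)\le(\tfrac14+7\gamma)\Delta.\qedhere
\]
\end{proof}

\paragraph{Scheduling the blocks.}
We return to the candidate and the blocks of Section~\ref{sec:lp}.

\begin{lemma}\label{lem:cut}
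For each block $i$, in expected polynomial time we can either schedule its packets in at most $(1/4+2\eps)\Lambda_i$ slots, ignoring release times, or find a constraint \eqref{lp6} that the candidate violates.
\end{lemma}

\begin{proof}
To keep the graph small, we bundle packets. Put
\[
\theta=\min\{\eps,\delta_1/2,1/\Delta_1\},\qquad \kappa=\max\{1,\lfloor\theta\Lambda_i/|\cF|\rfloor\},\qquad \Delta=(1+3\eps)\Lambda_i/\kappa.
\]
Then $\Delta_1\le\min\{\Lambda_i,|\cF|/\theta\}\le\Delta\le4|\cF|/\theta$. Round every $m_{f,i}$ up to a multiple of $\kappa$, which adds at most $\theta\Lambda_i$ dummy packets in total. Divide the packets of each flow into bundles of size $\kappa$. Let $G$ be the graph on the bundles in which two bundles are adjacent if their paths meet. By Lemma~\ref{lem:blocks}, $G$ has maximum degree at most $\Delta$ and at most $|\cF|\Delta$ vertices. Apply Lemma~\ref{lem:color}.

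If we obtain a coloring, we give $\kappa$ consecutive slots to each color. This takes at most $(1/4+\eps)(1+3\eps)\Lambda_i\le(1/4+2\eps)\Lambda_i$ slots.

If we obtain an obstruction, let $W$ be the set of flows with a bundle in it. Then $W\in\mathcal W$, all flows of $W$ are eligible for $i$, and $\sum_{f\in W}c_f\ge\kappa\delta_1\Delta-\theta\Lambda_i\ge\delta_1\Lambda_i/2$. For $\lambda>2L\rho/\delta_1$, inequality \eqref{eq:elig} yields
\[
\sum_{j\le i+\sigma}\sum_{f\in W}c_fx_{f,j}\ge\frac{\delta_1\lambda\ell_i}2>L\tau_{i+\sigma}.
\]
Hence \eqref{lp6} fails for $W$ and some $j\le i+\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a candidate, apply Lemmas~\ref{lem:deadline}, \ref{lem:blocks} and~\ref{lem:cut}, and suppose that no violated constraint is found. Put $\Gamma=(1/4+3\eps)\lambda/\alpha$, and run block $i$ in the integer slots of $(\Gamma\tau_{i-1},\Gamma\tau_i]$. There are at least $\Gamma\ell_i-1\ge(1/4+2\eps)\Lambda_i$ such slots.

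If block $i$ contains a packet of coflow $k$, then $r_k<\tau_i$. For $i=0$ this means $r_k=0$, and for $i\ge1$ we have $\Gamma\tau_{i-1}\ge\tau_i$. So release times are respected. Coflow $k$ ends by $\Gamma\tau_{b_k}$, and Lemma~\ref{lem:deadline} gives
\[
\sum_kw_kC_k\le(\tfrac12+6\eps)\lambda B.
\]

Now run the ellipsoid method on \eqref{lp1}--\eqref{lp6}. If a query point is not a candidate, return a constraint that it violates. Otherwise run the rounding above, and either stop with a schedule or return the violated constraint \eqref{lp6}. All constraints have polynomial encoding length. Thus, after polynomially many queries, we either have a schedule or have established that the system is infeasible~\cite{GLS}.

Try $B=1,1+\eps,(1+\eps)^2,\dots$ until a schedule appears. The system is feasible once $B\ge(1+\eps)\opt(I)$, so we stop with $B\le(1+\eps)^2\opt(I)$. Rescaling $\eps$ completes the proof.
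\end{proof}

\subsection{Hardness of PCS}\label{sec:hard}

We construct hypergraphs whose edges are hard to schedule within a factor of about $\lambda/4$. We then substitute such a hypergraph for each machine of a hard COS instance.

\paragraph{Parameters and tools.}
Fix a rational $\eps\in(0,1/10)$ and a positive integer $h$ such that $r=2^h$ satisfies $\eps r\ge24h+40$. For large $\lambda$, let $q$ be the largest prime with $2q(q+3)^h\le\lambda$, and put
\[
\Sigma=\Fq^r,\qquad d=q^{h+1},\qquad K=d^2,\qquad D=(q-1)^2.
\]
By the prime number theorem, $d\ge(1-\eps)\lambda/2$ for large $\lambda$. The set
\[
H=\{(c,ct,\dots,ct^{r-1}):c,t\in\Fq^*\}
\]
is a subgroup of order $D$ of $(\Fq^*)^r$ under coordinatewise multiplication. A \emph{coset constraint} has the form $x_u-x_v\in Q$, where $u\ne v$ are variables with values in $\Sigma$ and $Q$ is a coset of $H$ in $(\Fq^*)^r$. The next two lemmas are proved in the appendices.

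\begin{lemma}\label{lem:csp}
Assume the UGC, and let $q$ be large in terms of $r$. For every $\eta>0$, given a list of coset constraints, it is NP-hard to distinguish whether some assignment satisfies at least a $1-\eta$ fraction of them or every assignment satisfies at most a $q^{-r/4}$ fraction.
\end{lemma}

\begin{lemma}[cf.\ {\cite[Lemma 10.7]{HM}}]\label{lem:gadget}
There are sets $S(i,a)$ of size $q(q+3)^h$, for $i\in[d]$ and $a\in\Sigma$, such that $S(i,a)$ and $S(j,b)$ are disjoint if and only if $a=b$ and $i\ne j$.
\end{lemma}

\paragraph{The hypergraph.}
We write $E$ for the edge multiset of a hypergraph and $\nu$ for the maximum size of a matching. Put $\chi_0=(K+6d+1)|\Sigma|D$, so that $\chi_0\le(1+\eps)K|\Sigma|D$ for large $\lambda$.

\begin{lemma}\label{lem:gap}
Assume the UGC, and fix a sufficiently large $\lambda$. There is a randomized polynomial-time reduction from 3SAT to hypergraphs with edges of size at most $\lambda$ such that, with probability at least $0.9$, the following holds. If the formula is satisfiable, then $E$ is a union of $\chi_0$ matchings. Otherwise, $|E|/\nu\ge(1-5\eps)\lambda\chi_0/4$.
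\end{lemma}

\begin{proof}
Take a list of $M$ constraints from Lemma~\ref{lem:csp}, with $\eta$ sufficiently small in terms of $d$. By repeating the list we may assume that $M$ is large. Give each variable $t=M^{20}$ \emph{copies} for each of its occurrences, so that there are $N=2Mt$ copies in total.

\emph{Construction.} We build $K$ independent \emph{layers}. In each layer, draw $\lfloor(1-\eps)dN/2\rfloor$ independent \emph{samples}. A sample is a uniformly random constraint from the list, imposed on uniformly random copies of its two variables. Delete all samples at copies that have degree more than $d$ in the layer. Then identify the copies with a common set of $N$ \emph{sites} by a uniformly random bijection, chosen independently for each layer. The remaining constraints of all layers form a loopless multigraph $G$ on the sites, of maximum degree at most $Kd$.

Every copy has expected degree at most $(1-\eps)d$ in a layer. By the Chernoff bound, a given sample is deleted with probability at most $2e^{-\eps^2d/3}$. By Markov's inequality, $G$ has at least $(1-2\eps)KdN/2$ edges with probability at least $0.99$.

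Give each site $u$ a private copy $S_u(\cdot,\cdot)$ of the sets in Lemma~\ref{lem:gadget}. Within each layer, give the constraints at $u$ distinct indices in $[d]$. A constraint $x_u-x_v\in Q$ with indices $i$ at $u$ and $j$ at $v$ produces the $|\Sigma|D$ hyperedges
\[
S_u(i,a)\cup S_v(j,b),\qquad a-b\in Q.
\]

\emph{Unsatisfiable formulas.} The hyperedges of a matching belong to distinct constraints and use a single value at each site. So some assignment to the sites satisfies $\nu$ samples. We show that, with high probability, no assignment satisfies more than $(1+\eps)N$.

Condition on the bijections. A fixed assignment to the sites satisfies a fresh sample with probability at most $q^{-r/4}$, since choosing a random copy of each variable yields an assignment to the original list. Suppose that some assignment satisfies more than $(1+\eps)N$ samples, and take a spanning forest of these samples. Translate the values in each component so that its least site has value zero. The samples remain satisfied, and the assignment is now determined by its differences along the forest.

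There are at most $(eKd)^N$ choices for the positions of the forest samples. Given these samples, there are at most $D^N$ choices for the differences. For each choice, the probability that at least $\eps N$ other samples are satisfied is at most $(eKd\,q^{-r/4}/\eps)^{\eps N}$. Since $Kd=q^{3h+3}$ and $\eps r\ge24h+40$, the product of these three bounds is at most $2^{-N}$ for large $q$. Outside the exceptional events,
\[
\frac{|E|}{\nu}\ge\frac{(1-2\eps)Kd|\Sigma|D}{2(1+\eps)}\ge(1-5\eps)\frac\lambda4\chi_0.
\]

\emph{Satisfiable formulas.} Fix an assignment $x^*$ satisfying a $1-\eta$ fraction of the list. A copy, or its site, is \emph{bad} in a layer if it lies in a sample of that layer violated by $x^*$. With probability at least $0.99$, each layer has at most $\eta'N$ bad copies, where $\eta'=100Kd\eta$. Call a site \emph{heavy} if it is bad in at least two layers. Let $Z_k$ be the set of sites within distance $k$ of a heavy site in $G$. We first show that $G[Z_K]$ has small components, then that it is nearly a forest, and finally we repair $x^*$ on it.

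\emph{Small components.} Put $\ell=\lceil\log_2N\rceil$ and $b=(Kd+1)^K$. A component of $G[Z_K]$ with more than $b\ell$ sites contains more than $\ell$ heavy sites. These can be joined one after another by paths of length at most $2K+1$. So $G$ contains a rooted tree with $s\le(2K+1)\ell$ vertices, of which $\ell$ are designated heavy sites. Mark each of these $\ell$ sites with a layer in which it is bad and which is not the layer of its parent edge.

Condition on the samples, with at most $\eta'N$ bad copies per layer. Fix the shape of the tree, the layers of its edges and the marks. For given $s$ there are at most $(4K(K+1))^s$ possibilities. To realize the tree, we must choose distinct copies for its vertices in every layer. Proceed from the root. A pair of a vertex and a layer has at most $d$ choices if the parent edge lies in that layer, at most $\eta'N$ choices if it is marked, and at most $N$ choices otherwise. This gives at most $d^{s-1}(\eta')^\ell N^{(K-1)s+1}$ choices in all.

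The probability that the bijections send the $K$ copies of each vertex to a common site is
\[
\big(N(N-1)\cdots(N-s+1)\big)^{-(K-1)}\le2N^{-(K-1)s}.
\]
Hence a tree as above exists with probability at most $2N(C\eta')^\ell$, where $C$ depends only on $d$. Choose $\eta$ so that $C\eta'\le1/4$. Then, with conditional probability at least $1-2/N$, all components of $G[Z_K]$ have at most $b\ell$ sites.

\emph{A forest and a matching.} Condition instead on the bijections. A sample lies inside a given set of $j$ sites with probability at most $j^2/t^2$. The probability that some set of $j\le b\ell$ sites, $j\geq 1$, spans at least $6j/5$ samples is therefore at most
\[
\sum_{j=1}^{b\ell}N^j\big(KdNj^2/t^2\big)^{6j/5}=o(1)\qquad(M\to\infty),
\]
because $N=2M^{21}$ and $t=M^{20}$. So we may assume that every nonempty subgraph of $G[Z_K]$ has fewer than $6/5$ edges per vertex.

Such a subgraph has a vertex of degree at most one or two adjacent vertices of degree two. Otherwise, if it has $m$ edges, $n_2$ vertices of degree two and $n_3$ other vertices, then $m\ge2n_2$ and $2m\ge2n_2+3n_3$, whence $m\ge6(n_2+n_3)/5$. By induction, the edges of $G[Z_K]$ split into a forest and a matching. Indeed, an edge at a vertex of degree one joins the forest. For two adjacent vertices of degree two, one edge between them joins the matching, and their other edges join the forest.

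\emph{Repair.} By propagating from roots, choose values on $Z_K$ that satisfy all constraints of the forest. For $k\in[K]$, let $x^k$ use these values on $Z_k$. At every other site, let it use the value that $x^*$ gives to the site's copy in layer $k$. Call a constraint of layer $k$ \emph{left over} if $x^k$ violates it. There are three kinds of leftover constraints.
\begin{itemize}
\item Both ends lie in $Z_k$. Then the constraint belongs to the matching, so each site has at most one of these.
\item Exactly one end lies in $Z_k$. A site at distance $j$ from the heavy sites has such constraints only in layers $j-1$ and $j$, so it has at most $2d$ of them.
\item Neither end lies in $Z_k$. Both ends are bad in layer $k$ and not heavy, so each site has at most $d$ of these.
\end{itemize}
The leftover constraints thus have maximum degree at most $3d+1$. They split greedily into $6d+1$ classes of site-disjoint constraints, and their hyperedges are covered by $(6d+1)|\Sigma|D$ matchings.

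Finally, for $g\in H$ and $c\in\Sigma$, the assignment $gx^k+c$ satisfies the same constraints as $x^k$. It selects one hyperedge of each satisfied constraint of layer $k$, and these hyperedges form a matching. Every hyperedge of such a constraint is selected for some $(g,c)$: choose $g$ to produce the required difference, and then $c$ to produce the required values. This takes $K|\Sigma|D$ further matchings, for a total of $\chi_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The reduction of Sachdeva and Saket~\cite{SS} maps a 3SAT formula to a number $Y$ and a COS instance with integer processing times $p_{ik}$ and no release times. Its optimum is at most $Y$ if the formula is satisfiable, and at least $(2-\eps)Y$ otherwise.

Apply this reduction and Lemma~\ref{lem:gap} to the same formula. Take a disjoint copy of the hypergraph for each machine $i$. Job $k$ becomes a coflow of the same weight, with a flow of size $p_{ik}$ on every hyperedge of copy $i$ whenever $p_{ik}>0$. The network is complete, so every hyperedge is the node set of a path. Call this instance $I$.

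If the formula is satisfiable, replace each slot of an optimal COS schedule by $\chi_0$ slots. These suffice to send one packet along every hyperedge of each copy. Hence $\opt(I)\le\chi_0Y$.

Otherwise, take any schedule for $I$ and number the coflows so that $C_1\le\dots\le C_n$. Each copy sends at most $\nu$ packets per slot, so $|E|\sum_{l\le k}p_{il}\le\nu C_k$ for all $i$ and $k$. Processing the COS jobs in this order completes job $k$ by time $\nu C_k/|E|$. Therefore
\[
\opt(I)\ge\frac{|E|}\nu(2-\eps)Y\ge(\tfrac12-3\eps)\lambda\,\chi_0Y.
\]
Rescaling $\eps$ proves the theorem.
\end{proof}

\section{Extensions of the Algorithm}

\subsection{General Conflict Graphs}

The proof of Theorem~\ref{thm:main} uses the bound on the path length only to justify \eqref{lp4}. It therefore applies unchanged if the conflicts between flows are given by any graph without an induced $K_{1,\lambda+1}$ and each flow sends at most one packet per slot. This includes unit capacities on links instead of nodes, with indivisible packets and paths of between one and $\lambda$ links.

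\subsection{A Single Coflow}

A single coflow with unit flows and release time zero is an instance of hypergraph edge coloring. Here the factor $2$ from the deadlines disappears.

\begin{theorem}
Let $\eps>0$ and let $\lambda$ be sufficiently large. Edge coloring of explicitly given multi-hypergraphs with edges of size at most $\lambda$ has a $(1/4+\eps)\lambda$-approximation in expected polynomial time. Assuming the UGC, the ratio $(1/4-\eps)\lambda$ is NP-hard under randomized reductions.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:color} to the line graph with $\Delta=\lambda k$. Start with $k$ equal to the maximum node degree, and increase $k$ by one until a coloring is returned. When $k$ equals the chromatic index, every $L$-obstruction has at most $Lk\le\delta_1\Delta$ vertices, so we stop by then. The hardness follows from Lemma~\ref{lem:gap}, since every edge coloring has at least $|E|/\nu$ colors.
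\end{proof}

\section{Conclusion}

With unit node capacities, PCS has a randomized $(1/2+\eps)\lambda$-approximation for all large $\lambda$. Under the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ the coefficient $1/2$ is optimal, with or without release times.

Our threshold $\lambda_0$ is exponential in a power of $1/\eps$, so the best ratios for short paths remain open. It would also be interesting to obtain a deterministic algorithm and to treat the non-uniform node capacities of~\cite{EPSA}.

\appendix

\section{Hardness of Coset Constraints}

We prove Lemma~\ref{lem:csp} by a long code reduction in the style of~\cite{KKMO}. A unique game is a bipartite multigraph in which all left vertices have the same degree and each edge $(w,u)$ carries a permutation $\pi$ of $[p]$. A labeling satisfies the edge if $\pi$ maps the label of the right vertex $u$ to that of $w$. We use the UGC in its standard form~\cite{KR}: for every $\eta_0>0$ there is $p$ such that it is NP-hard to distinguish games of value at least $1-\eta_0$ from games of value at most $\eta_0$.

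We also use the following fact. Let $T$ be a symmetric Markov operator on a finite set $\Sigma$ whose nontrivial eigenvalues have absolute value at most $1/2$. For every $\zeta>0$ there are $k$ and $\xi>0$, independent of $p$, such that all $f,g:\Sigma^p\to[0,1]$ satisfy
\begin{equation}\label{eq:dmr}
\langle f,T^{\otimes p}g\rangle\le(\E f\cdot\E g)^{2/3}+\zeta
\end{equation}
whenever the low-degree influences $\mathrm{Inf}_i^{\le k}(f)$ are all smaller than $\xi$. This is \cite[Theorem~3.1]{DMR} combined with Gaussian hypercontractivity~\cite{OD}. The latter bounds the Gaussian term of that theorem by $(\E f\cdot\E g)^{1/(1+\rho)}$ at correlation $\rho\le1/2$.

\begin{proof}[Proof of Lemma~\ref{lem:csp}]
For a coset $Q$, let $T_Q$ be the operator on $\Sigma$ that adds a uniformly random element of $Q$. It is symmetric because $Q=-Q$. Each nontrivial eigenvalue has the form $\E_{c,t\in\Fq^*}\,\psi(cP(t))$, where $\psi$ is a nontrivial additive character and $P$ is a nonzero polynomial of degree less than $r$. The average over $c$ is $1$ if $P(t)=0$ and $-1/(q-1)$ otherwise. So the eigenvalue has absolute value at most $r/(q-1)\le1/2$, and \eqref{eq:dmr} applies. There are finitely many cosets, so we can use the same $k$ and $\xi$ for all.

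Given a game, create two tables of variables $X_u,X'_u:\Sigma^p\to\Sigma$ for each right vertex $u$. Choose uniformly a left vertex $w$, two independent edges $(w,u)$ and $(w,v)$ with permutations $\pi$ and $\pi'$, a coset $Q$, a point $x\in\Sigma^p$ and a point $y\in x+Q^p$. For each outcome, list the constraint
\[
X_u(x\circ\pi)-X'_v(y\circ\pi')\in Q.
\]
If a labeling satisfies a $1-\eta_0$ fraction of the game, let both tables of $u$ return the coordinate given by the label of $u$. This satisfies at least a $1-2\eta_0$ fraction of the list.

Now suppose that the game has value at most $\eta_0$, and fix any tables. Define
\[
f_{w,a}(x)=\Pr_{(u,\pi)}[X_u(x\circ\pi)=a],\qquad g_{w,b}(y)=\Pr_{(v,\pi')}[X'_v(y\circ\pi')=b],
\]
where the probabilities are over edges at $w$. Call $w$ \emph{influential} if $\mathrm{Inf}_i^{\le k}(f_{w,a})\ge\xi$ for some $a$ and $i$, and in that case label $w$ with such an $i$. By convexity, for at least a $\xi/2$ fraction of the edges at $w$, the coordinate $\pi^{-1}(i)$ has low-degree influence at least $\xi/2$ on the indicator of $X_u=a$. Each $u$ has at most $2k|\Sigma|/\xi$ such coordinates over all $a$; label it with a random one, if any exists. If a $\zeta$ fraction of the left vertices were influential, the game would have value at least $\zeta\xi^2/(4k|\Sigma|)$. We choose $\eta_0\le\eta/2$ smaller than this.

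If $w$ is not influential, put $\mu_a=\E f_{w,a}$ and $\mu'_b=\E g_{w,b}$. These are probability vectors. By \eqref{eq:dmr} and H\"older's inequality, the fraction of satisfied constraints at $w$ is at most $|\Sigma|D\zeta$ plus
\[
\E_Q\sum_{a-b\in Q}(\mu_a\mu'_b)^{2/3}\le\Big(\E_Q\sum_{a-b\in Q}\mu_a\mu'_b\Big)^{1/3}\Big(\E_Q\sum_{a-b\in Q}\sqrt{\mu_a\mu'_b}\Big)^{2/3}\le(q-1)^{(2-r)/3}D^{2/3}.
\]
The last step uses that the $(q-1)^{r-2}$ cosets are disjoint and that $\sqrt{\mu_a\mu'_b}\le(\mu_a+\mu'_b)/2$. The overall fraction is thus at most $(q-1)^{2-r/3}+(|\Sigma|D+1)\zeta$. Since $r>24$, this is at most $q^{-r/4}$ for large $q$ and small $\zeta$.
\end{proof}

\section{Constructing the Sets at a Site}

Hajiaghayi and Mittal~\cite{HM} encode a large alphabet by about $d$ linear maps. We use the same kind of encoding, with a short recursive construction.

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
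For each $h\ge0$ we construct a list $\Phi_h$ of $q(q+3)^h$ linear maps $\Fq^{2^h}\to\Fq^{h+1}$ such that $\{\varphi(a):\varphi\in\Phi_h\}=\Fq^{h+1}$ for every $a\ne0$. For $h=0$, take the $q$ scalar multiplications.

For the inductive step, write $\varphi\in\Phi_h$ as $(\varphi',\varphi'')$, where $\varphi'$ is its first coordinate. Let $\Theta=\{(1,t):t\in\Fq\}\cup\{(0,1)\}$. Each $\varphi$ contributes the following $q+3$ maps to $\Phi_{h+1}$:
\begin{align*}
(a_1,a_2)&\mapsto(\theta_1\varphi'(c),\theta_2\varphi'(c),\varphi''(c)),\quad c=\theta_2a_1-\theta_1a_2, &&\theta\in\Theta,\\
(a_1,a_2)&\mapsto(\varphi'(a_1),\varphi'(a_2),\varphi''(a_j)), &&j\in\{1,2\}.
\end{align*}
Let $(a_1,a_2)\ne0$. Every target can be written as $(\mu\theta_1,\mu\theta_2,y)$ with $\theta\in\Theta$ and $\mu\in\Fq$. If $c\ne0$ for this $\theta$, choose $\varphi$ with $\varphi(c)=(\mu,y)$ and use the first map. If $c=0$, choose $j$ with $\theta_j=1$. Then $(a_1,a_2)=(\theta_1a_j,\theta_2a_j)$ and $a_j\ne0$. Choose $\varphi$ with $\varphi(a_j)=(\mu,y)$ and use the second map.

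Finally, identify $[d]$ with $\Fq^{h+1}$, treat the entries of $\Phi_h$ as distinct, and put
\[
S(i,a)=\{(\varphi,\,i+\varphi(a)):\varphi\in\Phi_h\}.
\]
The sets $S(i,a)$ and $S(j,b)$ meet exactly when $\varphi(a-b)=j-i$ for some $\varphi$. This holds if and only if $a\ne b$ or $i=j$.
\end{proof}

\end{document}
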